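# Supermodular value functions with nonlinear objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dziewulski and Quah (2017) show that the maximum of a positive linear functional over an upper supermodular correspondence is supermodular in the parameter. We extend their theorem to classes of nonlinear objectives, each specified by the directions in which an objective may bend. They include the separable concave, variational, concave, and continuous supermodular objectives. One condition on the correspondence makes the value supermodular for every objective in a class. For compact-valued correspondences in a Euclidean space ordered by a polyhedral cone, the condition is also necessary, with no convexity assumption. Freeing one weight in it characterizes weak quasisupermodularity in the same setting, and quasisupermodularity under further polyhedral assumptions. As an application, we find the exact condition under which a smooth technology, with insurance sold at a variance premium, has a supermodular value for all variational preferences.

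**Keywords:** monotone comparative statics, supermodular correspondences, quasisupermodularity, variational preferences, non-convex technologies

**JEL Classification:** C61, D21, D24, D81

## 1 Introduction

A firm that employs the input vector $x$ can produce any output vector in a set $\Gamma(x)$. If it values output according to a function $\phi$, its inputs are complements whenever

$$f(x):=\max\{\phi(y):y\in\Gamma(x)\}$$

is supermodular. Dziewulski and Quah (2017), henceforth DQ, deal with the case of a price taker. They call $\Gamma$ *upper supermodular* if, for all $y\in\Gamma(x)$ and $y'\in\Gamma(x')$, there are $z\in\Gamma(x\wedge x')$ and $z'\in\Gamma(x\vee x')$ with $z+z'\ge y+y'$. Their Main Theorem states that $f$ is then supermodular for every positive linear $\phi$. It has a counterpart for minimization, and a converse when $\Gamma$ has compact and convex values in a Euclidean space.

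Many firms do not have linear objectives. A monopolist serving separate markets typically has a separable concave revenue function. If $y$ lists revenue state by state and the firm has the variational preferences of Maccheroni, Marinacci, and Rustichini (2006), then $\phi$ is concave and rises one for one with a sure payment, but it need not be supermodular. Which correspondences keep $f$ supermodular for such firms? What if goods are indivisible, so that $\Gamma(x)$ is not convex?

A second question concerns the conclusion. Milgrom and Shannon (1994) show that many comparative statics results need only quasisupermodularity. How far can the assumption on $\Gamma$ be weakened if this is all we ask of $f$?

The first question has been answered for some classes of objectives. Topkis (1978) treats supermodular objectives on sublattices. Granot and Veinott (1985) and Chen, Hu, and He (2013) give sufficient conditions for particular constraint systems that are not lattices. The closest work is Chen, Long, and Qi (2021), who obtain necessary and sufficient conditions for supermodular objectives, and for concave supermodular objectives on convex feasible sets. The characterizations in Dziewulski and Quah (2024) and Long, Qi, and Zhang (2024) concern linear objectives. The second question, for linear objectives and singleton values, is the aggregation problem studied by Quah and Strulovici (2012) and Kartik, Lee, and Rappoport (2024).

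**Our results.** In Section 2 we describe a class of objectives by a *curvature pattern*, which also determines an interval between any two points $y$ and $y'$. Our condition is obtained by intersecting $\Gamma(x\wedge x')$ and $\Gamma(x\vee x')$ with that interval, allowing for free disposal, and then taking convex hulls. The sum of the resulting sets must contain $y+y'$.

The Main Theorem, in Section 3, shows that this condition is sufficient in any ordered vector space. It is necessary when $\Gamma$ has compact values in $\mathbb R^n$ and the order is polyhedral. A weighted version characterizes weak quasisupermodularity under the same assumptions. It characterizes quasisupermodularity if, in addition, the pattern is polyhedral and the values are finite unions of polytopes.

The empty pattern gives both parts of DQ's theorem and their converse. Two other patterns give the classes of Chen, Long, and Qi, to whom those cases should be credited. To our knowledge, the result for general patterns is new, including the characterizations for separable concave, L-concave, and variational objectives. So are the treatment of non-convex values under concave objectives and the ordinal statements for correspondences.

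Section 4 applies the theorem to an ambiguity averse firm, to a firm with arbitrary concave revenue, and to single crossing in two-stage decisions.

## 2 Basic concepts

Throughout, $X$ is a lattice and $Y$ is an ordered vector space with positive cone $K$, so that $y\ge z$ means $y-z\in K$. The trivial order $K=\{0\}$ is allowed. A correspondence $\Gamma:X\to Y$ has non-empty values, and we write

$$\Gamma^\downarrow(x):=\Gamma(x)-K,\qquad \Gamma^\uparrow(x):=\Gamma(x)+K.$$

For an increasing objective, maximizing over $\Gamma^\downarrow(x)$ or minimizing over $\Gamma^\uparrow(x)$ gives the same value as doing so over $\Gamma(x)$. The convex hull of $A$ is $\operatorname{co}A$.

Let $W\subseteq[0,1]$ be an interval containing $1/2$. We call $f:X\to\mathbb R$ *$W$-supermodular* if, for every ordered pair $(x,x')$, there is $\lambda\in W$ with

$$\lambda\big[f(x\wedge x')-f(x)\big]+(1-\lambda)\big[f(x\vee x')-f(x')\big]\ge0.\tag{1}$$

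Three choices of $W$ give familiar properties.

- For $W=\{1/2\}$, this is supermodularity.
- For $W=(0,1)$, it fails exactly when both brackets are non-positive and one is negative. This is quasisupermodularity.
- For $W=[0,1]$, it fails exactly when both brackets are negative. This is weak quasisupermodularity (Shannon, 1995).

### 2.1 Upper and lower supermodularity relative to a pattern

A *curvature pattern* is a pair $P=(E,F)$ of disjoint sets of linear functionals on $Y$. Two vectors $s$ and $t$ *agree* if

$$e(s)e(t)\ge0\ \text{ for all }e\in E,\qquad e(s)e(t)=0\ \text{ for all }e\in F.$$

Let $\Phi_P$ be the set of functions $\phi:Y\to\mathbb R$ that are continuous on every finite-dimensional subspace and satisfy

$$\phi(u+s)+\phi(u+t)\ge\phi(u)+\phi(u+s+t)\tag{2}$$

for all $u$, whenever $s$ and $t$ agree. This is a convex cone containing the linear functionals. It contains $g\circ e$ if $e\in E$ and $g:\mathbb R\to\mathbb R$ is concave, and also if $e\in F$ and $g$ is merely continuous.

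Inequality (2) is a relative of the cone superadditivity of Kobayashi, Murota, and Weismantel (2012). Describing a class of functions by a set of directions is in the spirit of the demand types of Baldwin and Klemperer (2019).

The *interval* between $y$ and $y'$ is

$$I(y,y'):=\{w\in Y: w-y\text{ and }y'-w\text{ agree}\}.$$

Thus $w\in I(y,y')$ if $e(w)$ lies between $e(y)$ and $e(y')$ for each $e\in E$, and equals one of them for each $e\in F$. The pattern is *polyhedral* if each interval is determined by finitely many of these restrictions, which may depend on $y$ and $y'$.

A pair of sets $(A,A')$ *covers* $(y,y')$ with weight $\lambda$ if

$$\lambda y+(1-\lambda)y'\ \in\ \lambda\operatorname{co}\big(A\cap I(y,y')\big)+(1-\lambda)\operatorname{co}\big(A'\cap I(y,y')\big).\tag{3}$$

A term with coefficient zero is dropped, even if its set is empty.

The correspondence $\Gamma$ is *upper $(P,W)$-supermodular* if, for all $x$ and $x'$, the pair $\big(\Gamma^\downarrow(x\wedge x'),\Gamma^\downarrow(x\vee x')\big)$ covers each element of $\Gamma^\downarrow(x)\times\Gamma^\downarrow(x')$ with some weight in $W$. It is *lower $(P,W)$-supermodular* if, for all $x$ and $x'$, the pair $\big(\Gamma^\uparrow(x),\Gamma^\uparrow(x')\big)$ covers each element of $\Gamma^\uparrow(x\wedge x')\times\Gamma^\uparrow(x\vee x')$ with some weight in $W$. The weight may depend on the points being covered.

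### 2.2 Examples of patterns

Let $Y=\mathbb R^n$, with coordinate functionals $e_i$, and let $\mathbf 1=(1,\dots,1)$. Meets and joins in $Y$ are taken coordinatewise. We call $\phi$ *equivariant* if there is a constant $r$ such that $\phi(u+c\mathbf 1)=\phi(u)+rc$ for all $u$ and $c$. The next result is proved in the Appendix.

**Proposition 1.** *The following patterns are polyhedral, and their objectives and intervals are as listed. The set $F$ is empty except in row 7.*

| Row | $E$ | $\Phi_P$ | $I(y,y')$ |
|---|---|---|---|
| 1 | $\emptyset$ | affine | $\mathbb R^n$ |
| 2 | $\{e_i\}$ | separable and concave | $\{w:y\wedge y'\le w\le y\vee y'\}$ |
| 3 | $\{e_i-e_j\}$ | concave, supermodular, equivariant | $\{w:w-y,\ y'-w\text{ comonotone}\}$ |
| 4 | $\{e:e(\mathbf 1)=0\}$ | concave and equivariant | $\operatorname{co}\{y,y'\}+\mathbb R\mathbf 1$ |
| 5 | $\{ae_i-be_j:a,b\ge0\}$ | concave and supermodular | $\operatorname{co}\{y,y',y\wedge y',y\vee y'\}$ |
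| 6 | all functionals | concave | $\operatorname{co}\{y,y'\}$ |
| 7 | $\{e_i-e_j\}$, with $F=\{e_i\}$ | continuous and supermodular | $\{y,y',y\wedge y',y\vee y'\}$ |

The increasing members of row 4 with $r=1$ are the *variational* objectives, $\phi(u)=\min_q\{q\cdot u+c(q)\}$, where $q$ ranges over probability vectors. Row 3 consists of the finite-valued L-concave functions (see Murota, 2003). It includes multiplier preferences and Choquet integrals with respect to convex capacities. The edges of the parallelogram in row 5 are used in Quah (2007).

**Example 1.** Non-convex values cannot be handled by convexifying $\Gamma$. Let $X=\{0,1\}^2$, let $Y=\mathbb R$ have the trivial order, and take row 6. Set

$$\Gamma(1,0)=\{0\},\quad\Gamma(0,1)=\{4\},\quad\Gamma(1,1)=\{2\},\quad\Gamma(0,0)=\{1,3\}.$$

Then (3) holds with $\lambda=1/2$, although no $z\in\Gamma(0,0)$ and $z'\in\Gamma(1,1)$ satisfy $z+z'=4$. If $\Gamma(0,0)$ is changed to $\{-1,5\}$, its convex hull grows, and yet (3) fails.

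## 3 Value functions of supermodular correspondences

**Main Theorem.** *Let $X$ be a lattice, $Y$ an ordered vector space, $\Gamma:X\to Y$ a correspondence, $P$ a curvature pattern, and $W\subseteq[0,1]$ an interval containing $1/2$.*

(i) *If $\Gamma$ is upper $(P,W)$-supermodular, then $f(x):=\max\{\phi(y):y\in\Gamma^\downarrow(x)\}$ is $W$-supermodular for every $\phi\in\Phi_P$ for which these maxima exist.*

(ii) *If $\Gamma$ is lower $(P,W)$-supermodular, then $f(x):=\min\{\phi(y):y\in\Gamma^\uparrow(x)\}$ is $W$-supermodular for every $\phi\in-\Phi_P$ for which these minima exist.*

*Suppose further that $Y=\mathbb R^n$, the cone $K$ is polyhedral, and $\Gamma$ has compact values.*

(iii) *If $W$ is closed, the converses of* (i) *and* (ii) *hold.*

(iv) *If $W=(0,1)$, the converses hold provided that $P$ is polyhedral and each $\Gamma(x)$ is a finite union of polytopes.*

To recover DQ's theorem, take $E=F=\emptyset$ and $W=\{1/2\}$, so that every interval is $Y$. If $z+z'\ge y+y'$, then $y+y'$ is the sum of $z'$ and a vector below $z$. Hence their upper supermodularity implies ours, and likewise for lower supermodularity. Row 7 with the trivial order, applied to $x\mapsto\{x\}\times\Gamma(x)$, gives Topkis's theorem for continuous supermodular objectives on a Euclidean space.

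Inequality (2) compares $(y,y')$ only with pairs placed symmetrically in $I(y,y')$. To allow convex hulls and unequal weights, we need it for every lottery on the interval.

**Lemma 1.** *Let $\phi\in\Phi_P$ and $\lambda\in[0,1]$. If $\lambda y+(1-\lambda)y'=\sum_j\alpha_jw_j$ is a convex combination of points $w_j\in I(y,y')$, then*

$$\sum_j\alpha_j\phi(w_j)\ge\lambda\phi(y)+(1-\lambda)\phi(y').$$

The proof uses the diagonal formula of Aumann and Shapley (1974). It adapts the argument that Aumann–Shapley prices are subsidy-free under cost complementarity (see Mirman, Tauman, and Zang, 1985).

*Proof.* Restrict $\phi$ to the span of $y$, $y'$, and the $w_j$. Convolutions with smooth, compactly supported probability densities on this subspace preserve (2) and approximate $\phi$ pointwise. We may therefore assume that $\phi$ is smooth.

Agreement is preserved when either vector is multiplied by a non-negative scalar. Replacing $t$ by $\varepsilon t$ in (2) and letting $\varepsilon\downarrow0$ gives

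$$D\phi(u+s)\,t\le D\phi(u)\,t\quad\text{whenever }s\text{ and }t\text{ agree}.\tag{4}$$

Put $d=y'-y$ and define the linear functional $\ell:=\int_0^1D\phi(y+\tau d)\,d\tau$. Then $\ell(d)=\phi(y')-\phi(y)$. If $w=y+t$ is in $I(y,y')$, then $\tau(d-t)$ and $t$ agree for all $\tau\ge0$. By (4),

$$\ell(t)=\int_0^1D\phi\big(y+\tau t+\tau(d-t)\big)\,t\,d\tau\le\int_0^1D\phi(y+\tau t)\,t\,d\tau=\phi(w)-\phi(y).$$

Averaging over the $w_j$ yields $\sum_j\alpha_j\phi(w_j)\ge\phi(y)+(1-\lambda)\ell(d)$, which is the claim. □

*Proof of parts* (i) *and* (ii). For (i), let $y$ and $y'$ be maximizers at $x$ and $x'$. For some $\lambda\in W$, the point $\lambda y+(1-\lambda)y'$ is a convex combination $\sum_j\alpha_jw_j$ of points in $I(y,y')$. Points of total weight $\lambda$ come from $\Gamma^\downarrow(x\wedge x')$, and the rest from $\Gamma^\downarrow(x\vee x')$. By Lemma 1,

$$\lambda f(x\wedge x')+(1-\lambda)f(x\vee x')\ge\sum_j\alpha_j\phi(w_j)\ge\lambda f(x)+(1-\lambda)f(x').$$

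For (ii), let $z$ and $z'$ be minimizers at $x\wedge x'$ and $x\vee x'$, and cover them by $\big(\Gamma^\uparrow(x),\Gamma^\uparrow(x')\big)$. Lemma 1, applied to $-\phi$, gives

$$\lambda f(x)+(1-\lambda)f(x')\le\sum_j\alpha_j\phi(w_j)\le\lambda\phi(z)+(1-\lambda)\phi(z'),$$

which is (1). □

Parts (iii) and (iv) are proved in the Appendix. When (3) fails, we separate its two sides by a linear functional and then subtract a penalty for leaving $I(y,y')$. The penalized objective belongs to $\Phi_P$, and its value violates (1). All four proofs treat one pair $(x,x')$ at a time, so the theorem also holds pair by pair.

For the classes of Proposition 1, increasing objectives are enough for the converse. This is also shown in the Appendix.

**Corollary 1.** *Let $Y=\mathbb R^n$ have the product order, let $\Gamma$ have compact values, and let $P$ be a pattern in Proposition 1. Suppose that $W$ is closed, or that $W=(0,1)$ and each $\Gamma(x)$ is a finite union of polytopes. Then $\max\{\phi(y):y\in\Gamma(x)\}$ is $W$-supermodular for every increasing $\phi\in\Phi_P$ if and only if $\Gamma$ is upper $(P,W)$-supermodular.*

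In rows 1–6, with convex values and $W=\{1/2\}$, the convex hulls in (3) are redundant. The condition then asks for a single $w\in I(y,y')$ such that $w\in\Gamma^\downarrow(x\wedge x')$ and $y+y'-w\in\Gamma^\downarrow(x\vee x')$.

**Example 2.** The assumption on the values in part (iv) cannot be dropped. Let $X=\{0,1\}^2$, let $Y=\mathbb R^2$ have the trivial order, and take the empty pattern. Let $\Gamma(1,0)=\Gamma(0,1)=\{0\}$ and $\Gamma(0,0)=\{(1,0)\}$, and let $\Gamma(1,1)$ be the unit disc centred at $(0,-1)$.

For $\phi(y)=q\cdot y$, the brackets in (1) at the unordered pair are $q_1$ and $\|q\|_2-q_2$. The second is non-negative and vanishes only if $q_1=0$, so $f$ is always quasisupermodular. However, a cover with $\lambda\in(0,1)$ would require the disc to contain $(-\beta,0)$ for some $\beta>0$, and it does not.

## 4 Applications

In this section $Y=\mathbb R^n$ has the product order.

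### Application 1: Complementarity under ambiguity aversion

A firm chooses inputs $x$ from an open box $X\subseteq\mathbb R^m$ and earns $R_\omega(x)$ in state $\omega=1,\dots,n$. It can buy any contingent claim $\xi\in\mathbb R^n$ at the price

$$p(\xi):=\mathbb E\xi+\frac\kappa2\,\sigma(\xi)^2,\qquad\kappa>0.$$

The mean $\mathbb E$, standard deviation $\sigma$, and covariance are computed under the insurer's probability $\pi$, which has full support. The attainable revenue profiles are

$$\Gamma(x):=\{R(x)+\xi-p(\xi)\mathbf 1:\xi\in\mathbb R^n\}.$$

Let $\phi$ be variational. It is bounded above by an affine function whose slope is a probability vector, so the quadratic premium ensures that $f(x)=\max\{\phi(y):y\in\Gamma(x)\}$ exists. Input costs can simply be subtracted from $f$, because $\phi$ is equivariant. Hence inputs are complements if $f$ is supermodular.

For linear $\phi$, it suffices that each $R_\omega$ is supermodular. Ambiguity aversion requires a margin, measured by

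$$B(u,v):=\frac\kappa2\big[\operatorname{Cov}(u,v)+\sigma(u)\sigma(v)\big]\ge0.$$

**Proposition 2.** *Let $R$ be twice continuously differentiable. Then $f$ is supermodular for every variational $\phi$ if and only if*

$$\partial_i\partial_jR_\omega(x)\ge B\big(\partial_iR(x),\partial_jR(x)\big)\quad\text{for all }x,\ \omega,\text{ and }i\ne j.\tag{5}$$

The proof, in the Appendix, establishes sufficiency by verifying (3) for row 4. Results for supermodular objectives do not cover this case, since a variational objective need not be supermodular.

**Example A.** Let $R_\omega(x)=\gamma x_1x_2+a_\omega x_1+b_\omega x_2$, where the productivity shocks $a$ and $b$ have correlation $\rho$. Condition (5) reads

$$\gamma\ge\frac\kappa2(1+\rho)\,\sigma(a)\sigma(b).$$

No margin is needed when the inputs hedge each other perfectly. A positive margin is needed for every $\rho>-1$, even if the shocks are negatively correlated.

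### Application 2: Arbitrary concave revenue

Suppose we know only that revenue is increasing and concave. For a convex technology in which more input never hurts, the converse in the Main Theorem leaves only one kind of complementarity.

**Proposition 3.** *Let $\Gamma$ have compact convex values, with $\Gamma^\downarrow(x)\subseteq\Gamma^\downarrow(x')$ whenever $x\le x'$. Write $f(x)=\max\{\phi(y):y\in\Gamma(x)\}$. The following are equivalent.*

(a) *For every increasing concave $\phi$, the function $f$ is supermodular.*

(b) *For all $x$ and $x'$, the set $\Gamma^\downarrow(x)\cup\Gamma^\downarrow(x')$ is convex and $\Gamma^\downarrow(x)\cap\Gamma^\downarrow(x')=\Gamma^\downarrow(x\wedge x')$.*

(c) *For every increasing concave $\phi$ and all $x$ and $x'$, we have $f(x\wedge x')=\min\{f(x),f(x')\}$.*

*Proof.* Assume (a). By Corollary 1 and row 6, every segment from $y\in\Gamma^\downarrow(x)$ to $y'\in\Gamma^\downarrow(x')$ contains a point $w\in\Gamma^\downarrow(x\wedge x')$. Taking $y=y'$ and using monotonicity gives the formula for the intersection. In general, $w$ lies in both $\Gamma^\downarrow(x)$ and $\Gamma^\downarrow(x')$, so the segment lies in their union. This proves (b).

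Assume (b), and let $y$ and $y'$ be maximizers at $x$ and $x'$. The segment between them is covered by the closed sets $\Gamma^\downarrow(x)$ and $\Gamma^\downarrow(x')$, so by connectedness it meets their intersection. Concavity gives $f(x\wedge x')\ge\min\{f(x),f(x')\}$. The reverse inequality holds because $f$ is increasing, so (c) follows.

Finally, (c) and $f(x\vee x')\ge\max\{f(x),f(x')\}$ give (a). □

If $X$ is a finite product of chains with greatest element $\bar x$, then (c) says that $f(x)=\min_if(x_i,\bar x_{-i})$. The value must take the Leontief form. By contrast, the value in Example A is strictly supermodular for large $\gamma$, and there the objective is restricted to be linear in just one direction, that of sure payments.

### Application 3: Single crossing with a second-stage choice

An agent takes an action $a$ given a parameter $\theta$, both drawn from chains. She then picks a vector of state-contingent payoffs from a finite menu $\Gamma(a,\theta)$. Under the belief $q$, action $a$ is worth $f(a,\theta)=\max\{q\cdot y:y\in\Gamma(a,\theta)\}$.

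Her optimal actions increase with $\theta$ if $f$ has single crossing differences. This means that $f(a',\theta)\ge(>)\,f(a,\theta)$ implies $f(a',\theta')\ge(>)\,f(a,\theta')$ whenever $a<a'$ and $\theta<\theta'$.

**Proposition 4.** *The function $f$ has single crossing differences for every belief $q$ if and only if the following holds. For all $a<a'$, $\theta<\theta'$, $y\in\Gamma(a',\theta)$, and $y'\in\Gamma(a,\theta')$, there are $z\in\operatorname{co}\Gamma(a,\theta)$, $z'\in\operatorname{co}\Gamma(a',\theta')$, and $\beta>0$ such that*

$$z'-y'\ge\beta\,(y-z).$$

*Proof.* Single crossing differences is (1), with $W=(0,1)$, at the pairs $x=(a',\theta)$ and $x'=(a,\theta')$. Apply Corollary 1 at these pairs with row 1, and set $\beta=\lambda/(1-\lambda)$. The displayed inequality persists when $y$ and $y'$ are lowered, so it is enough to check it on the menus themselves. □

DQ's condition requires $\beta=1$. That restriction can be destroyed by multiplying each menu by a positive factor that depends on $\theta$, whereas the condition above is unaffected. For singleton menus, Proposition 4 is a form of the aggregation theorem of Quah and Strulovici (2012).

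## Appendix

### Proof of parts (iii) and (iv) of the Main Theorem

Let $Y=\mathbb R^n$ and let $K$ be polyhedral. Fix $y$ and $y'$, write $I=I(y,y')$, and define the polyhedral cone

$$C:=\{k\in K:e(k)=0\text{ for all }e\in E\cup F\}.$$

For $e\in E$, let $\delta_e(u)$ be the distance from $e(u)$ to $\operatorname{co}\{e(y),e(y')\}$. For $e\in F$, let it be the distance to $\{e(y),e(y')\}$. Then $I$ is the closed set on which every $\delta_e$ vanishes.

For $q\in\mathbb R^n$, a finite set $G\subseteq E\cup F$, and $N>0$, define the *test function*

$$\phi_{G,N}(u):=q\cdot u-N\sum_{e\in G}\delta_e(u).$$

It is Lipschitz, belongs to $\Phi_P$, equals $q\cdot u$ on $I$, and decreases as $G$ and $N$ grow.

**Lemma 2.** *Let $A$ be non-empty and compact, and let $q\cdot k\ge0$ for all $k\in C$. Put $H:=\sup\{q\cdot w:w\in(A-K)\cap I\}$, with $\sup\emptyset=-\infty$.*

(a) *We have $(A-K)\cap I=A^*-C$ for a compact, possibly empty, set $A^*$.*

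(b) *There are $G_0$ and $N_0$, independent of $A$, such that $\phi_{G,N}$ attains a maximum on $A-K$ whenever $G\supseteq G_0$ and $N\ge N_0$. The infimum of these maxima is $H$.*

(c) *If $P$ is polyhedral and $A$ is a finite union of polytopes, then $A^*$ can be chosen to be a finite union of polytopes. If also $H>-\infty$, the maximum in* (b) *equals $H$ for all sufficiently large $G$ and $N$.*

*Proof.* Choose a finite $G_0\subseteq E\cup F$ with the same span as $E\cup F$, and let $\Pi u:=(e(u))_{e\in G_0}$. We first show that there is a constant $b$ such that each $k\in K$ can be written as

$$k=k_0+k_1,\qquad k_0\in K,\quad k_1\in C,\quad\|k_0\|_\infty\le b\|\Pi k\|_1.\tag{A1}$$

Write $K=\{M\mu:\mu\ge0\}$ for a matrix $M$. The polyhedron $\{\mu\ge0:\Pi M\mu=\Pi k\}$ is the sum of the convex hull of its basic feasible solutions and the cone $\{\mu\ge0:\Pi M\mu=0\}$. Each basic solution is the image of $\Pi k$ under one of finitely many linear maps that do not depend on $k$. Decomposing any $\mu\ge0$ with $M\mu=k$ in this way, and applying $M$, gives (A1).

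Let $\Delta(w):=\sum_{e\in G_0}\delta_e(w)$, and define the compact sets

$$A_r:=A-\{k\in K:\|k\|_\infty\le r\}.$$

Take $w=a-k$ with $a\in A$ and $k\in K$. Then

$$\|\Pi k\|_1\le\|\Pi a\|_1+\|\Pi w\|_1\le m_1+\Delta(w),$$

where $m_1$ does not depend on $w$. Using (A1), put $\hat w:=a-k_0=w+k_1$. This point satisfies

$$\hat w\in A_{b(m_1+\Delta(w))},\qquad q\cdot\hat w\ge q\cdot w,\qquad\delta_e(\hat w)=\delta_e(w)\ \text{ for all }e.\tag{A2}$$

For (a), take $A^*:=A_{bm_1}\cap I$. If $w\in(A-K)\cap I$, then $\Delta(w)=0$, so $\hat w\in A^*$ and $w\in A^*-C$. The reverse inclusion holds because $A-K$ and $I$ are both stable under subtraction of elements of $C$.

For (b), let $N_0:=b\|q\|_1+1$. If $G\supseteq G_0$ and $N\ge N_0$, then (A2) gives

$$\phi_{G,N}(w)\le\phi_{G,N}(\hat w)\le\max_{a\in A}q\cdot a+b\|q\|_1\big(m_1+\Delta(w)\big)-N\Delta(w)\le m_2-\Delta(w),$$

where $m_2$ does not depend on $w$, $G$, or $N$. Hence, for every real $c$, there is $r(c)$, independent of $G$ and $N$, such that $\phi_{G,N}(w)\ge c$ implies $\hat w\in A_{r(c)}$. The maximization can thus be confined to a compact set, and the maximum exists. It is clearly at least $H$.

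Now let $c>H$. The compact sets $\{w\in A_{r(c)}:\phi_{G,N}(w)\ge c\}$ shrink as $G$ and $N$ grow. A point in all of them would belong to $(A-K)\cap I$ and satisfy $q\cdot w\ge c$, which is impossible. So one of them is empty, and the corresponding maximum is below $c$.

For (c), fix a finite $G\supseteq G_0$ that determines $I$. Then $I$ is a finite union of polyhedra and each $A_r$ is a finite union of polytopes, which proves the first claim. If $H>-\infty$, the maximum is attained in $A_{r(H)}$. Cut this set into finitely many polytopes on which every $\delta_e$, $e\in G$, is affine. For each $N$, the maximum is attained at one of their vertices. At vertices outside $I$ the value tends to $-\infty$ as $N$ grows, and at vertices in $I$ it is at most $H$. So the maximum equals $H$ for large $N$, and remains equal to $H$ when $G$ or $N$ is enlarged. □

We now prove the converse of (i). Suppose that $\big(\Gamma^\downarrow(x\wedge x'),\Gamma^\downarrow(x\vee x')\big)$ covers some $(y,y')\in\Gamma^\downarrow(x)\times\Gamma^\downarrow(x')$ with no weight in $W$. Define

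$$V:=\operatorname{co}\big(\Gamma^\downarrow(x\wedge x')\cap I\big)-y,\qquad V':=\operatorname{co}\big(\Gamma^\downarrow(x\vee x')\cap I\big)-y'.$$

By Lemma 2(a), $V=V_0-C$ and $V'=V_0'-C$, where $V_0$ and $V_0'$ are compact, convex, and possibly empty. Given $q$, write $h:=\sup_{v\in V}q\cdot v$ and $h':=\sup_{v\in V'}q\cdot v$.

If $q$ is non-negative on $C$, Lemma 2(b) shows that every test function with $G\supseteq G_0$ and $N\ge N_0$ has a value function $f$ defined on all of $X$. Since $y$ and $y'$ lie in $I$, it satisfies

$$f(x)\ge q\cdot y,\qquad f(x')\ge q\cdot y'.\tag{A3}$$

*Part* (iii). By assumption, the set

$$S:=\bigcup_{\lambda\in W}\big[\lambda V+(1-\lambda)V'\big]$$

does not contain $0$. If $V$ and $V'$ are both non-empty, then $S=S_0-C$, where $S_0$ is formed in the same way from $V_0$ and $V_0'$. This set is compact and convex because $W$ is a closed interval. Otherwise, $S$ is $V$, $V'$, or empty. In every case $S$ is closed and convex, and $S-C=S$.

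If $S$ is empty, take $q=0$. If not, strict separation gives $q$ with $\sup_{v\in S}q\cdot v<0$, and such a $q$ is non-negative on $C$. Either way,

$$\lambda h+(1-\lambda)h'<0\quad\text{for all }\lambda\in W,$$

with the convention $0\cdot(-\infty)=0$. Choose real numbers $c>h$ and $c'>h'$ such that $\lambda c+(1-\lambda)c'<0$ at both endpoints of $W$, and hence throughout $W$. By Lemma 2(b), some test function satisfies

$$f(x\wedge x')<q\cdot y+c,\qquad f(x\vee x')<q\cdot y'+c'.$$

Together with (A3), this shows that (1) fails for every $\lambda\in W$.

*Part* (iv). We claim that there is $q$, non-negative on $C$, such that $h\le0$ and $h'\le0$, with at least one inequality strict. If $V$ or $V'$ is empty, take $q=0$.

Otherwise, $V_0$ and $V_0'$ are non-empty polytopes by Lemma 2(c). So $T:=\mathbb R_+V_0-C$ and $T':=\mathbb R_+V_0'-C$ are polyhedral cones. Suppose that $V$ meets $-T'$ and $V'$ meets $-T$. Since $V-C=V$ and $V'-C=V'$, there are $v_1,v_2\in V$, $v_1',v_2'\in V'$, and $\beta,\beta'\ge0$ with

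$$v_1+\beta v_1'=0,\qquad\beta'v_2+v_2'=0.$$

Adding these and using convexity gives $0\in(1+\beta')V+(1+\beta)V'$. This is a cover with a weight in $(0,1)$, a contradiction.

By symmetry, we may therefore assume that $V$ and $-T'$ are disjoint. Disjoint polyhedra can be strictly separated, and $-T'$ is a cone. So there is $q$ with $h<0$ that is non-positive on $T'$. It follows that $h'\le0$ and that $q$ is non-negative on $C$, which proves the claim.

By Lemma 2(b), Lemma 2(c), and (A3), some test function makes both brackets in (1) non-positive and one of them negative. Thus (1) fails for every $\lambda\in(0,1)$.

For the converse of (ii), in both parts, repeat the argument with $-K$ in place of $K$ and with the pairs $(x,x')$ and $(x\wedge x',x\vee x')$ interchanged. The negative of the resulting test function is the required objective. □

### Proof of Proposition 1

We begin with the intervals. Put $d=y'-y$ and $t=w-y$, and let $d^+$ and $d^-$ be the positive and negative parts of $d$. Rows 1–3 restate the definition.

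In row 6, every functional that vanishes at $d$ must vanish at $t$, so $t$ is a multiple of $d$. If $d\ne0$, one more functional confines the multiple to $[0,1]$. Conversely, all such $t$ qualify. Row 4 is the same argument in $\mathbb R^n/\mathbb R\mathbf 1$.

In row 5, the functionals $e_i$ give $t_i=\mu_id_i$ with $\mu_i\in[0,1]$. If $d_id_j>0$, then $|d_j|e_i-|d_i|e_j$ vanishes at $d$, and hence at $t$, so $\mu_i=\mu_j$. Therefore $t=\alpha d^+-\beta d^-$ with $\alpha,\beta\in[0,1]$, which describes the parallelogram. Conversely, take such a $t$ and let $e=ae_i-be_j$. Either we may take $\mu_i=\mu_j$, or $ad_i$ and $-bd_j$ have weakly the same sign. In both cases $e(t)$ lies between $0$ and $e(d)$.

In row 7, the functionals in $F$ force $t$ and $s=d-t$ to have disjoint supports. Those in $E$ then require exactly that $t_is_j\le0$ for all $i$ and $j$. This holds if and only if $t\in\{0,d,d^+,-d^-\}$.

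Each interval was determined by finitely many functionals, so the patterns are polyhedral.

Turning to the objectives, (2) can be written as

$$\phi(w)+\phi(y+y'-w)\ge\phi(y)+\phi(y')\quad\text{for all }y,y'\text{ and }w\in I(y,y').\tag{A4}$$

Taking $w=(y+y')/2$ and using continuity gives concavity in rows 1–6. Taking $w=y\wedge y'$ gives supermodularity in rows 3, 5, and 7. If $s$ agrees with both $t$ and $-t$, then (2) holds with equality. With continuity, this gives affinity in row 1, separability in row 2, and equivariance in rows 3 and 4 (take $s=c\mathbf 1$).

Conversely, the listed properties give (A4) directly in rows 1, 2, and 7. In rows 4–6, the left side of (A4) is concave in $w$, and in row 4 it is constant along $\mathbf 1$. So it is enough to check (A4) at the listed vertices, where it is immediate.

In row 3, we may assume by convolution that $\phi$ is smooth. Its Hessian $(\phi_{ij})$ has non-negative off-diagonal entries and zero row sums. For comonotone $s$ and $t$,

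$$\sum_{i,j}\phi_{ij}s_it_j=-\sum_{i<j}\phi_{ij}(s_i-s_j)(t_i-t_j)\le0.$$

Integrating at the points $u+\alpha s+\beta t$, over $(\alpha,\beta)\in[0,1]^2$, gives (2). □

### Proof of Corollary 1

Sufficiency is part (i) of the Main Theorem. For necessity, let $\phi$ be the test function found in part (iii) or (iv), and put

$$\bar\phi(u):=\max\{\phi(w):w\le u\}.$$

The maximum exists by Lemma 2(b) with $A=\{u\}$. The function $\bar\phi$ is increasing and Lipschitz, and its maximum on $\Gamma(x)$ equals that of $\phi$ on $\Gamma^\downarrow(x)$.

It remains to check that $\bar\phi\in\Phi_P$. In row 1 we have $C=K$, so $q\ge0$ and $\bar\phi=\phi$. Concavity, separability, and equivariance pass from $\phi$ to $\bar\phi$ directly from the definition. So does supermodularity, since $w\le u$ and $w'\le u'$ imply $w\wedge w'\le u\wedge u'$ and $w\vee w'\le u\vee u'$. Proposition 1 completes the proof. □

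### Proof of Proposition 2

*Step 1.* We show that, for any $u,v,d\in\mathbb R^n$, there is $\alpha\in[0,1]$ with

$$\kappa\operatorname{Cov}\big(u+\alpha d,\ v-(1-\alpha)d\big)\le B(u,v).\tag{A5}$$

If $\sigma(d)=0$, this is the Cauchy–Schwarz inequality. Otherwise, write $d=r\nu$ with $r>0$ and $\sigma(\nu)=1$, and put $a=\operatorname{Cov}(u,\nu)$ and $b=\operatorname{Cov}(v,\nu)$. The covariance in (A5) equals

$$\operatorname{Cov}(u,v)-ab+(a+\alpha r)\big(b-(1-\alpha)r\big).$$

We can make the last product at most $\max\{0,ab\}$. If $a\ge0$, take $\alpha=0$. If $b\le0$, take $\alpha=1$. If $a<0<b$, take $(1-\alpha)r=\min\{b,r\}$. The covariance is then at most $\operatorname{Cov}(u,v)+\max\{0,-ab\}$.

The vectors $v$ and $v-2b\nu$ have the same standard deviation. Applying Cauchy–Schwarz to $u$ and each of them gives

$$\max\{0,-ab\}\le\tfrac12\big[\sigma(u)\sigma(v)-\operatorname{Cov}(u,v)\big],$$

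and (A5) follows.

*Step 2.* Fix $x$ and $x'$, and put $u=R(x)-R(x\wedge x')$ and $v=R(x')-R(x\wedge x')$. We show that $f$ satisfies the supermodular inequality at this pair if

$$R(x\wedge x')+R(x\vee x')-R(x)-R(x')\ge B(u,v)\mathbf 1.\tag{A6}$$

Write maximizers at $x$ and $x'$ as $y=R(x)+\xi$ and $y'=R(x')+\xi'$, with $p(\xi)=p(\xi')=0$. Let $d=y'-y$, choose $\alpha$ as in (A5), and put $t=u+\alpha d$. Since $\xi'-\xi=d+u-v$,

$$p(\xi+t)+p(\xi'-t)=\kappa\operatorname{Cov}(t,\ t+\xi-\xi')=\kappa\operatorname{Cov}\big(u+\alpha d,\ v-(1-\alpha)d\big)\le B(u,v).$$

Let $c=p(\xi+t)$, and define $w=y+\alpha d-c\mathbf 1$ and $w'=y'-\alpha d+c\mathbf 1$. Then $w=R(x\wedge x')+\xi+t-c\mathbf 1$ belongs to $\Gamma(x\wedge x')$. By (A6),

$$w'\le R(x\vee x')+\xi'-t-\big(B(u,v)-c\big)\mathbf 1\le R(x\vee x')+\xi'-t-p(\xi'-t)\mathbf 1,$$

so $w'\in\Gamma^\downarrow(x\vee x')$. Both points lie in the interval of row 4, and $w+w'=y+y'$. The maximizers are thus covered with weight $1/2$, which is all that the proof of part (i) requires.

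*Step 3: sufficiency.* Assume (5). Fix a closed rectangle in $X$ with sides parallel to axes $i\ne j$, and let $\varepsilon>0$. Adding $\varepsilon x_ix_j\mathbf 1$ to $R$ adds $\varepsilon x_ix_j$ to $f$ and leaves the right side of (A6) unchanged.

Divide the rectangle into congruent cells with sides $\eta_i$ and $\eta_j$, and apply (A6) to the two unordered corners of a cell. After the perturbation, its left and right sides are

$$\eta_i\eta_j\big(\partial_i\partial_jR+\varepsilon\mathbf 1+o(1)\big)\quad\text{and}\quad\eta_i\eta_j\big(B(\partial_iR,\partial_jR)+o(1)\big)\mathbf 1.$$

The derivatives are taken at the lowest corner, and the errors vanish uniformly as the mesh shrinks. So (A6) holds on every cell of a fine enough grid.

Sum the inequalities from Step 2 over the cells and let $\varepsilon\downarrow0$. This shows that $f$ has increasing differences in each pair of coordinates, which on a box is equivalent to supermodularity (Topkis, 1978).

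*Step 4: necessity.* Fix $x^0$ and $i\ne j$, and put $u=\partial_iR(x^0)$ and $v=\partial_jR(x^0)$. Let $q$ be a probability vector with full support, and define $\xi^0$ by $\xi^0_\omega=q_\omega/(\kappa\pi_\omega)$. Completing the square gives

$$q\cdot\xi-p(\xi)=c_0-\frac\kappa2\sigma(\xi-\xi^0)^2$$

for a constant $c_0$.

If $B(u,v)=0$, take $\phi(y)=q\cdot y$. Then $f=c_0+q\cdot R$, so supermodularity gives $q\cdot\partial_i\partial_jR(x^0)\ge B(u,v)$.

If $B(u,v)>0$, let $\nu$ be $u/\sigma(u)+v/\sigma(v)$, rescaled so that $\sigma(\nu)=1$, and put $\ell(y)=\operatorname{Cov}(y,\nu)$. A direct calculation gives $\kappa\,\ell(u)\ell(v)=B(u,v)$. For small $\eta>0$, both functionals $q\cdot y\pm\eta\ell(y)$ are expectations under probability vectors. Hence

$$\phi(y):=q\cdot y-\eta\,\big|\ell\big(y-R(x^0)-\xi^0\big)\big|$$

is variational. Let $g(x)=\ell\big(R(x)-R(x^0)\big)$. The least value of $\sigma(\xi-\xi^0)$ subject to $\ell(\xi-\xi^0)=r$ is $|r|$, so

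$$f(x)=c_0+q\cdot R(x)+\max_{r\in\mathbb R}\Big\{-\frac\kappa2r^2-\eta\,|g(x)+r|\Big\}.$$

Near $x^0$ we have $|g(x)|\le\eta/\kappa$, and the maximum equals $-\kappa g(x)^2/2$. Since $g(x^0)=0$, supermodularity gives

$$0\le\partial_i\partial_jf(x^0)=q\cdot\partial_i\partial_jR(x^0)-B(u,v).$$

In both cases, letting $q$ tend to the point mass on $\omega$ yields (5). □
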